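# A Short Proof of the High-Dimensional Asymptotics of Differences between the Log-Determinants of Two Wishart Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara, Hashiyama and Fujikoshi (2014) proved two limit theorems for the difference between the log-determinants of two dependent $p\times p$ Wishart matrices. The normal data matrices behind them differ either by a fixed number of rows or by an independent normal perturbation of bounded rank, and the ratio of $p$ to the degrees of freedom tends to $c\in[0,1)$. We give short proofs of both theorems in full. Each proof evaluates one Gram determinant in two ways, which leaves a fixed number of chi-square variables. The only limit law needed is the central limit theorem for the chi-square distribution. We also correct the resulting condition for consistent variable selection in canonical correlation analysis under normality.

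**Key words:** Canonical correlation analysis, Gram determinant, High-dimensional asymptotic framework, Wilks' lambda, Wishart matrix.

## 1. Introduction

For two $p\times p$ Wishart matrices $W_1$ and $W_2$, put

$$L=\log\frac{|W_2|}{|W_1|}. \tag{1}$$

Many likelihood ratio statistics for normal models take this form. We work throughout in the following high-dimensional (HD) setting.

- HD asymptotic framework: $n-p\to\infty$ and $p/n\to c\in[0,1)$. The dimension $p$ is allowed to remain bounded.

Call a random matrix *standard* if its entries are independent $N(0,1)$ variables. Fix integers $k\ge0$ and $d,r\ge1$. Yanagihara *et al.* (2014) treated two kinds of dependence between $W_1$ and $W_2$.

**Case 1** (complete inclusion). With $Z$ a standard $d\times p$ matrix independent of $W_1$,

$$W_1\sim W_p(n-k,I_p),\qquad W_2=W_1+Z'Z. \tag{2}$$

**Case 2** (partial inclusion). With $U$ and $Z$ independent standard matrices of sizes $(n-k)\times p$ and $(n-k)\times r$, and $\Gamma$ a nonrandom $p\times r$ matrix,

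$$W_1=U'U,\qquad W_2=(U+Z\Gamma')'(U+Z\Gamma'). \tag{3}$$

Our aim is to simplify the proofs of their main results, Theorems 1 and 2 below. For Case 1, their proof computes second moments of an inverse Wishart matrix. It then applies a distribution theorem for $(ZW_1^{-1}Z')^{-1}$, which exists only for $p\ge d$, and expands a ratio of two $d\times d$ Wishart matrices. For Case 2, it uses a singular value decomposition, partitioned determinants, and limits of $r\times r$ Wishart matrices. A journal version appeared as Yanagihara *et al.* (2017). We have not consulted it, and all comparisons here are with the 2014 report.

Several other works concern the same statistics. Wakaki (2006) gave an Edgeworth expansion for Wilks' lambda. Wakaki *et al.* (2014) expanded the null distributions of the likelihood ratio and Lawley–Hotelling statistics for $c\in(0,1)$. He *et al.* (2018) proved asymptotic normality of the log-likelihood ratio in a wider regime by moment generating functions. Non-null distributions related to Case 2 were obtained by Oda *et al.* (2019).

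The proofs below use a single Gram–Schmidt lemma, which we prove. They need no moments or distribution theory of inverse Wishart matrices, no expansion of a matrix inverse, and no asymptotics of gamma functions. They also cover $p<d$ and $p<r$ without a separate argument. Three observations produce the savings.

1. The required bound on the matrix $ZW_1^{-1}Z'$ follows from the scalar case $d=1$ by polarization.
2. The Taylor expansion that proves the formula for $L$ also gives the limit law of $\operatorname{tr}(ZW_1^{-1}Z')$.
3. In Case 2, the two data matrices have the same Gram determinant once the columns of $Z$ are appended to them.

The ingredients are classical. The Gram–Schmidt method is that of Bartlett (1933); see Rouault (2007) for its use in high dimensions. Identity (A.2) is the factorization of Wilks' lambda into independent beta variables, with the roles of $p$ and $d$ exchanged (Wilks, 1932; Anderson, 2003, sec. 8.4). Evaluating a partitioned determinant in both orders is familiar from tests of independence. The first-order expansion of the log-determinant also occurs in the original proof. What we contribute is the shorter route from these facts to the two theorems.

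Section 2 states the theorems, and Section 3 revisits their application to canonical correlation analysis (CCA). The complete proof of the two theorems consists of Appendices A, B and D.

## 2. Main Results

The first theorem concerns complete inclusion (see Appendix A for the proof).

**Theorem 1** (Yanagihara *et al.*, 2014). *In Case 1, define the symmetric $d\times d$ matrix*

$$V=\frac{n}{\sqrt p}\left(ZW_1^{-1}Z'-\frac{p}{n-k-p-1}I_d\right). \tag{4}$$

*In the HD framework, $V=O_p(1)$,*

$$L=-d\log\left(1-\frac pn\right)+\frac{\sqrt p}{n}\left(1-\frac pn\right)\operatorname{tr}(V)+O_p(pn^{-2}), \tag{5}$$

*and*

$$\operatorname{tr}(V)\xrightarrow{d}\begin{cases}(\chi^2_{dp}-dp)/\sqrt p&(p\text{ bounded}),\\ N\big(0,\,2d/(1-c)^3\big)&(p\to\infty).\end{cases} \tag{6}$$

If $p$ is bounded but not constant, a limit involving $p$ means that the left side is distributed as the right side plus $o_p(1)$.

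Let $g(x)=-x^{-1}\log(1-x)$ on $(0,1)$, extended continuously by $g(0)=1$. Multiplying (5) by $n/p$ gives

$$\frac npL=d\,g(p/n)+\frac{1-p/n}{\sqrt p}\operatorname{tr}(V)+O_p(n^{-1}).$$

Together with (5) and (6), this yields the corollary stated in the report.

**Corollary 1.** *In Case 1 and the HD framework, $L=-d\log(1-c)+o_p(1)$. Moreover, $nL/p\xrightarrow{d}\chi^2_{dp}/p$ if $p$ is bounded, and $nL/p\xrightarrow{p}d\,g(c)$ if $p\to\infty$.*

The second theorem concerns partial inclusion (see Appendix B for the proof). Yanagihara *et al.* (2014) state it with remainder $o_p(1)$; the rate below costs no extra work.

**Theorem 2.** *In Case 2 and the HD framework, uniformly in $\Gamma$,*

$$L=\log|I_p+\Gamma\Gamma'|+O_p(n^{-1/2}). \tag{7}$$

## 3. Application

### 3.1. Redundancy Models and Information Criteria in CCA

Let $x$ and $y$ be jointly normal vectors of dimensions $q$ and $p$, with $q$ fixed and with positive definite joint covariance matrix $\Sigma$. Let $S$ be the sample covariance matrix, so that $nS\sim W_{q+p}(n,\Sigma)$.

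A subset $j$ of $\omega=\{1,\dots,q\}$, of size $q_j$, stands for the model in which the components of $x$ outside $j$ are redundant. The true model $j_*$, of size $q_*$, indexes the nonzero rows of $\Theta=\Sigma_{xx}^{-1}\Sigma_{xy}$. We assume that $j_*$ is fixed and belongs to a fixed family of candidate models.

Write $\Sigma_{yy\cdot j}=\Sigma_{yy}-\Sigma_{jy}'\Sigma_{jj}^{-1}\Sigma_{jy}$, and define $S_{yy\cdot j}$ likewise. For a possibly random penalty $m(j)$, let

$$\mathrm{IC}_m(j)=n\log\frac{|S_{yy\cdot j}|}{|S_{yy\cdot\omega}|}+m(j).$$

The criterion is *consistent* if its minimizer over the candidates equals $j_*$ with probability tending to one. Put

$$D_j=\log\frac{|S_{yy\cdot j}|}{|S_{yy\cdot j_*}|},\qquad \delta_j=\log\frac{|\Sigma_{yy\cdot j}|}{|\Sigma_{yy\cdot\omega}|},\qquad \Delta_j=m(j)-m(j_*).$$

Then $\mathrm{IC}_m(j)-\mathrm{IC}_m(j_*)=nD_j+\Delta_j$.

### 3.2. Conditions for Consistency

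For random variables $T_n$, write $T_n\succ t$ if $P(T_n>t+\epsilon)\to1$ for some $\epsilon>0$. Write $T_n\prec t$ if $-T_n\succ-t$. The next result is proved in Appendix C.

**Theorem 3.** *In the setting of Section 3.1 and the HD framework, every $j$ satisfies*

$$D_j=\delta_j+(q_j-q_*)\log(1-c)+o_p(1). \tag{8}$$

*The criterion $\mathrm{IC}_m$ is consistent when both of the following hold.*

- *C1. For each candidate $j\supsetneq j_*$, either $\Delta_j/p\to\infty$ in probability, or $p\to\infty$ and $\Delta_j/p\succ(q_j-q_*)g(c)$.*
- *C2. For each candidate $j\not\supseteq j_*$, $\ \delta_j+\Delta_j/n\succ(q_*-q_j)\log(1-c)$.*

*It is inconsistent if some candidate satisfies C2, or the second alternative of C1, with $\prec$ in place of $\succ$. It is also inconsistent if $p$ is bounded and $\Delta_j\prec t$ for some candidate $j\supsetneq j_*$ and some constant $t$.*

No claim is made about boundary cases. The term $(q_j-q_*)\log(1-c)$ is missing from equation (24) of the 2014 report, so Theorem 3 of that report needs correction when $c>0$.

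For example, take $q=2$ and $c=1/2$, with candidates $j=\{1\}$ and $j_*=\{1,2\}$. Let $\Sigma_{xx}=I_2$ and $\Sigma_{yy\cdot\omega}=I_p$, and let both rows of $\Theta$ have squared length $e^{1/2}-1$. Then $\delta_j=1/2$. Akaike's criterion has $\Delta_j=-2p$, so $\delta_j+\Delta_j/n\to-1/2>-\log2$, and the criterion is consistent. However, $n\delta_j/p\to1$, whereas the report requires this limit to exceed $2$.

## Appendix

### A. Proof of Theorem 1

Throughout, $n$ is sufficiently large and identities hold almost surely. Write $v(M)=|M'M|$ for the Gram determinant, and $v(M_1,M_2)$ for that of the concatenated matrix $(M_1,M_2)$.

For square $T$ we have $v(MT)=|T|^2v(M)$, so adding a multiple of one column to another leaves $v$ unchanged. Also, $v(M_1,M_2)=v(M_1)v(M_2)$ when $M_1'M_2=O$. Hence appending a column multiplies $v$ by the squared distance from that column to the span of the previous ones. This gives the following lemma (see Appendix D for the proof).

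**Lemma A.1.** *Let $G$ be a random $N\times p$ matrix of rank $p$, and let $Y$ be a standard $N\times s$ matrix independent of $G$, where $N\ge p+s$. There are mutually independent variables $A_i\sim\chi^2_p$ and $B_i\sim\chi^2_{N-p-i+1}$ $(i=1,\dots,s)$ such that*

$$v(G,Y)=v(G)\prod_{i=1}^sB_i,\qquad v(Y)=\prod_{i=1}^s(A_i+B_i). \tag{A.1}$$

**Factorization.** Theorem 1 depends only on the joint law of $(W_1,Z)$, which we realize as follows. Let $N=n-k+d$, and let $G$ and $Y$ be independent standard matrices of sizes $N\times p$ and $N\times d$. By Gram–Schmidt, choose an orthogonal matrix $(H_1,H_2)$, depending only on $Y$, such that the $d$ columns of $H_2$ span the column space of $Y$.

Conditionally on $Y$, and hence unconditionally, $U=H_1'G$ and $Z=H_2'G$ are independent and standard. Take $W_1=U'U$. Since $G=H_1U+H_2Z$, we have

$$v(G)=|W_2|,\qquad v(G,Y)=v(H_1U,Y)=|W_1|\,v(Y).$$

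Comparing this with (A.1) gives

$$\frac{|W_2|}{|W_1|}=\prod_{i=1}^d\left(1+\frac{A_i}{B_i}\right). \tag{A.2}$$

**The scalar factors.** Put $h=n-k-p-1$, $\theta=p/h$ and $\varepsilon=\sqrt p/n$. Define independent variables $\xi_1,\dots,\xi_d$ by $A_i/B_i=\theta+\varepsilon\xi_i$, that is,

$$\xi_i=\frac n{B_i}\left(\frac{A_i-p}{\sqrt p}-\sqrt\theta\,\frac{B_i-h}{\sqrt h}\right).$$

The variable $B_i$ has $h+O(1)$ degrees of freedom, so $(B_i-h)/\sqrt h\xrightarrow{d}N(0,2)$ and $B_i/n\xrightarrow{p}1-c$. Also, $\theta\to c/(1-c)$, and $(A_i-p)/\sqrt p$ has mean $0$ and variance $2$. Thus $\xi_i=O_p(1)$. Since bounded $p$ forces $c=0$, Slutsky's theorem gives

$$\begin{aligned}
\xi_i&=\frac{A_i-p}{\sqrt p}+o_p(1)&&(p\text{ bounded}),\\
\xi_i&\xrightarrow{d}N\left(0,\frac{2+2c/(1-c)}{(1-c)^2}\right)=N\left(0,\frac2{(1-c)^3}\right)&&(p\to\infty).
\end{aligned} \tag{A.3}$$

**The bound on $V$.** By (4), $ZW_1^{-1}Z'=\theta I_d+\varepsilon V$. The identity $|I+MM'|=|I+M'M|$ gives $|W_2|/|W_1|=|I_d+ZW_1^{-1}Z'|$. With $\rho=(1+\theta)^{-1}$, equation (A.2) therefore reads

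$$L+d\log\rho=\log|I_d+\rho\varepsilon V|=\sum_{i=1}^d\log(1+\rho\varepsilon\xi_i). \tag{A.4}$$

For $d=1$, this says that $V=\xi_1=O_p(1)$. For general $d$ and a fixed unit vector $a$, the pair $(W_1,a'Z)$ is an instance of the case $d=1$, and its statistic (4) is $a'Va$. Hence $a'Va=O_p(1)$. Taking $a=e_i$ and $a=(e_i+e_j)/\sqrt2$ for $i\ne j$, where the $e_i$ are the coordinate vectors, shows that $V=O_p(1)$.

**Expansion.** We have $\varepsilon\to0$ and

$$\rho=1-\frac p{n-k-1}=1-\frac pn+O(\varepsilon^2)\to1-c>0. \tag{A.5}$$

In (A.4), apply $\log(1+t)=t+O(t^2)$ to the eigenvalues of $\rho\varepsilon V$ and to the numbers $\rho\varepsilon\xi_i$. All of these are $O_p(\varepsilon)$, so

$$L+d\log\rho=\rho\varepsilon\operatorname{tr}(V)+O_p(\varepsilon^2)=\rho\varepsilon\sum_{i=1}^d\xi_i+O_p(\varepsilon^2).$$

The first equality and (A.5) prove (5). The second gives $\operatorname{tr}(V)=\sum_i\xi_i+O_p(\varepsilon)$, so (6) follows from (A.3) and independence. ∎

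### B. Proof of Theorem 2

Put $K=I_r+\Gamma'\Gamma$, so that $|K|=|I_p+\Gamma\Gamma'|$, and let

$$X=U+Z\Gamma',\qquad Y=(Z-U\Gamma)K^{-1/2}=ZK^{1/2}-X\Gamma K^{-1/2}.$$

The rows of $(X,Y)$ are independent centered normal vectors. For corresponding rows $u'$ and $z'$ of $U$ and $Z$,

$$\operatorname{Cov}(u+\Gamma z,\ z-\Gamma'u)=O,\qquad \operatorname{Cov}(z-\Gamma'u)=K.$$

Thus $Y$ is standard and independent of $X$. The matrix $X$ has rank $p$, because its rows have a positive definite covariance matrix. Column operations give

$$v(X,Y)=v(X,ZK^{1/2})=|K|\,v(X,Z)=|K|\,v(U,Z).$$

Apply Lemma A.1 to $(X,Y)$ on the left and to $(U,Z)$ on the right. This yields

$$|W_2|\prod_{i=1}^r\tilde B_i=|K|\,|W_1|\prod_{i=1}^rB_i,$$

where each of $B_i$ and $\tilde B_i$ has the $\chi^2_{n-k-p-i+1}$ distribution. Consequently,

$$L-\log|K|=\sum_{i=1}^r\left(\log\frac{B_i}{n-p}-\log\frac{\tilde B_i}{n-p}\right).$$

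Each of the $2r$ logarithms on the right has a distribution free of $\Gamma$, and is $O_p(n^{-1/2})$ by Chebyshev's inequality. This proves (7), whatever the dependence between the $B_i$ and the $\tilde B_i$. ∎

### C. Proof of Theorem 3

A nonsingular linear transformation of $y$ changes none of $D_j$, $\delta_j$ and $j_*$, so in evaluating $D_j$ we may assume $\Sigma_{yy\cdot\omega}=I_p$. Write $nS=(X,Y)'(X,Y)$, where $(X,Y)$ has $n$ independent $N(0,\Sigma)$ rows. Then $Y=X\Theta+\mathcal E$, with $\mathcal E$ standard and independent of $X$.

Let $X_j$ consist of the columns of $X$ indexed by $j$, let $P_j$ be the orthogonal projection onto their span, and put $T_j=\mathcal E'(I_n-P_j)\mathcal E$. We have $nS_{yy\cdot j}=Y'(I_n-P_j)Y$, which equals $T_j$ when $j\supseteq j_*$.

For $j\subsetneq l$, condition on $X$ and take orthonormal bases of the ranges of $I_n-P_l$ and $P_l-P_j$. This exhibits $(T_l,T_j)$ as a pair of Case 1 with $k=q_l$ and $d=q_l-q_j$.

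For $j\ne\omega$, take the population regression of the remaining columns of $X$ on $X_j$ and standardize the residuals. This gives

$$Y=X_j\Theta_j+Z\Gamma_j'+\mathcal E,\qquad \Sigma_{yy\cdot j}=I_p+\Gamma_j\Gamma_j',$$

where $\Theta_j$ and $\Gamma_j$ are nonrandom, $Z$ is a standard $n\times(q-q_j)$ matrix, and $X_j$, $Z$ and $\mathcal E$ are independent. Condition on $X_j$ and take an orthonormal basis of the range of $I_n-P_j$. Then $(T_j,nS_{yy\cdot j})$ is a pair of Case 2 with $k=q_j$ and $r=q-q_j$. By Theorem 2 and Corollary 1,

$$\log\frac{|nS_{yy\cdot j}|}{|T_\omega|}=\log\frac{|nS_{yy\cdot j}|}{|T_j|}+\log\frac{|T_j|}{|T_\omega|}=\delta_j-(q-q_j)\log(1-c)+o_p(1).$$

This also holds trivially for $j=\omega$. Subtracting the same formula for $j_*$, where $\delta_{j_*}=0$, proves (8).

For $j\supsetneq j_*$, apply Corollary 1 to $-D_j=\log(|T_{j_*}|/|T_j|)$. It shows that $-nD_j/p=O_p(1)$, with limit $(q_j-q_*)g(c)$ in probability if $p\to\infty$. Combining this with (8), conditions C1 and C2 give $P(nD_j+\Delta_j>0)\to1$ for each of the finitely many candidates $j\ne j_*$. Hence the criterion is consistent.

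A reversed relation gives $P(nD_j+\Delta_j<0)\to1$ for the candidate concerned, and so inconsistency. Finally, if $p$ is bounded and $j\supsetneq j_*$, the chi-square limit in Corollary 1 gives $\liminf P(-nD_j>t)>0$ for every constant $t$. Thus $\Delta_j\prec t$ also implies inconsistency. ∎

### D. Proof of Lemma A.1

Let $y_1,\dots,y_s$ be the columns of $Y$. Let $P_i$ and $Q_i$ be the orthogonal projections onto the column spaces of $(y_1,\dots,y_{i-1})$ and $(G,y_1,\dots,y_{i-1})$. These spaces are nested and have dimensions $i-1$ and $p+i-1$. Define

$$A_i=\|(Q_i-P_i)y_i\|^2,\qquad B_i=\|(I_N-Q_i)y_i\|^2.$$

The squared distances from $y_i$ to the larger and the smaller space are $B_i$ and $A_i+B_i$. Appending the columns one at a time therefore gives (A.1).

Given $G,y_1,\dots,y_{i-1}$, the variables $A_i$ and $B_i$ are the squared lengths of the projections of a standard normal vector onto orthogonal subspaces of dimensions $p$ and $N-p-i+1$. So they are conditionally independent chi-square variables with these degrees of freedom. This conditional law is nonrandom, and all earlier pairs are functions of the conditioning variables. Hence the $2s$ variables are mutually independent. ∎
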